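# Noncrossing Single-Index Quantile Regression: A Corrected Limit Theorem With an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Single-index quantile curves fitted at different levels may cross. Jiang and Yu (2023) proposed a constrained estimator, and their main theorem states that it is asymptotically normal and asymptotically equivalent to the unconstrained one. We show by two examples that the normality statement is false, so the theorem cannot be proved at its published strength. We then prove a corrected theorem at fixed quantile levels. It needs a specified kernel initial estimator recomputed at each index, bounded covariates, density, smoothness and identification conditions, a compact or local search set, and a narrower bandwidth range that includes the recommended rates. Its covariance agrees with the published one when the error density at zero depends only on the index. The proof uses the inequalities of Bernstein and Chebyshev, calculus, and the classical central limit theorem.

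**KEYWORDS:** Bernstein's inequality; Crossing quantile curves; Profile estimation; Single-index model

## 1. Introduction

Quantile regression (Koenker 2005) describes how covariates act on each part of a response distribution. Let $Q_Y(\tau|x)$ be the $\tau$th quantile of $Y$ given $X=x$, where $X=(X_1,Z^\top)^\top\in D\subset R^p$. The single-index model is

$$Q_Y(\tau|x)=g_{0,\tau}(x^\top\gamma_{01,\tau}),\qquad \gamma_{01,\tau}=(1,\gamma_{0,\tau}^\top)^\top,\qquad x\in D, \tag{1.1}$$

where the link $g_{0,\tau}$ and the vector $\gamma_{0,\tau}\in R^{p-1}$ are unknown.

Several limit theories are available for (1.1). Wu et al. (2010) and Kong and Xia (2012) studied iterated local linear fits, and Christou and Akritas (2016) a noniterative kernel method. Ichimura and Lee (2010) treated profile estimation within a general theory of semiparametric M-estimators. Ma and He (2016) profiled with splines.

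Curves fitted one level at a time need not be ordered. Bondell et al. (2010) imposed the ordering as a constraint and showed that it has no asymptotic effect. Jiang and Yu (2023), henceforth JY, brought such constraints to model (1.1). Their Theorem 2.1 gives the limit distribution of the resulting index estimator.

The aim of this article is a simple proof of that theorem. We do not obtain it at full strength, because it is false as published. Our contributions are the following.

i. We give two counterexamples. In the first, a $\sqrt{nh}$-consistent initial link estimator destroys $\sqrt n$-consistency. In the second, the limit is normal but its variance exceeds the published one.

ii. We prove equivalence and normality, with a corrected covariance, for a profiled kernel initial estimator. This needs fixed levels, Conditions 1–5 below, and the bandwidth range (2.6).

iii. We prove equivalence alone throughout JY's bandwidth range and for any uniformly consistent initial estimator. This needs fixed levels, compactness, identification, Lipschitz links and a bounded conditional density.

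The proof of (ii) writes the fitted link as a deterministic weighted average plus a small remainder. The remainder is never expanded; only its size and smoothness are used. This removes the uniform Bahadur representation and the analysis of double sums that Kong and Xia (2012) use for their related estimator. No general theorem on semiparametric estimators is needed either. We have not seen JY's supplementary proof, and our comments concern their published statement.

Several ingredients are borrowed. The inactive-constraint argument is that of Bondell et al. (2010). Density-weighted centering of the covariates is known; see, for example, Equation (17) in the preprint of Kong and Xia (2012). Our splitting of the score is the derivative form of an identity in Knight (1998), and the final quadratic comparison is standard (Pollard 1984).

Section 2 defines the estimators and states the results. Section 3 gives the counterexamples, and Section 4 concludes. The theorems are proved in the Appendix.

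## 2. Noncrossing Single-Index Quantile Regression

### 2.1. The Estimator of $g_{0,\tau}(\cdot)$

Let $\{Y_i,X_i\}_{i=1}^n$ be an iid sample. Write $\gamma_1=(1,\gamma^\top)^\top$ and $K_h(\cdot)=K(\cdot/h)/h$ for a kernel density $K$. With $\Omega$ the uniform distribution function on $[-1,1]$, put

$$\hat F(y|v,\gamma)=\frac{\sum_j K_h(X_j^\top\gamma_1-v)\,\Omega\{(y-Y_j)/h_1\}}{\sum_j K_h(X_j^\top\gamma_1-v)}.$$

Any value in $[0,1]$ may be used when the denominator vanishes. We have

$$2h_1\Omega(t/h_1)=(t+h_1)-(t-h_1)I(t\ge h_1)-(t+h_1)I(t\le -h_1).$$

Averaging this identity at $t=\tilde g_\tau-Y_j$ shows that JY's link estimator, their Equation (2.3), is exactly

$$\hat g_\tau(v|\gamma)=\tilde g_\tau+2h_1\{\tau-\hat F(\tilde g_\tau|v,\gamma)\}, \tag{2.1}$$

where $\tilde g_\tau$ is the initial estimator at $v$. In particular, $|\hat g_\tau-\tilde g_\tau|\le 2h_1$. The update can be too small to remove the initial error, so the choice of $\tilde g_\tau$ matters.

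For normality we use the double-kernel quantile (see Yu and Jones 1998; Li and Racine 2008), recomputed at each $\gamma$. With $\Lambda(t)=\int_{-\infty}^tK$, let $\tilde g_\tau(v|\gamma)$ be the smallest solution $y$ of

$$\sum_{j=1}^n K_h(X_j^\top\gamma_1-v)\left[\Lambda\{(y-Y_j)/h\}-\tau\right]=0. \tag{2.2}$$

### 2.2. The Noncrossing Estimator of $Q_Y(\tau|x)$

Fix $0<\tau_1<\dots<\tau_q<1$. Let $\rho_\tau(t)=t\{\tau-I(t<0)\}$ and

$$L_\tau(\gamma)=\frac1n\sum_{i=1}^n\rho_\tau\{Y_i-\hat g_\tau(X_i^\top\gamma_1|\gamma)\}.$$

The unconstrained estimator $\bar\gamma$ minimizes $\sum_tL_{\tau_t}(\gamma_{\tau_t})$, with each $\gamma_\tau$ in a search set $\Gamma_\tau$. The estimator $\hat\gamma$ does so subject to

$$\hat g_{\tau_t}(x^\top\gamma_{1,\tau_t}|\gamma_{\tau_t})\ge \hat g_{\tau_{t-1}}(x^\top\gamma_{1,\tau_{t-1}}|\gamma_{\tau_{t-1}}),\qquad x\in D,\quad 2\le t\le q. \tag{2.3}$$

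Minima are taken to be attained, and ties are broken by the same measurable rule in both problems.

### 2.3. Asymptotic Normality of Estimators

For a given level, put $U=X^\top\gamma_{01,\tau}$. Let $f(y|x)$ be the conditional density of $Y$, and let $f_0(x)=f\{Q_Y(\tau|x)|x\}$.

JY assume their regularity conditions, a $\sqrt{nh}$-consistent initial estimator, and

$$nh\to\infty,\qquad nh^9\to0,\qquad nh^5h_1^4\to0,\qquad h_1\to0. \tag{2.4}$$

They also assume $\sqrt{nh}\min_t(\tau_t-\tau_{t-1})\to\infty$, which is automatic for fixed levels. They assert that the distribution functions of $\sqrt n(\hat\gamma-\gamma_0)$ and $\sqrt n(\bar\gamma-\gamma_0)$ differ by $o(1)$, and that

$$\sqrt n(\hat\gamma_\tau-\gamma_{0,\tau})\xrightarrow{L}N\{0,\tau(1-\tau)S_1^{-1}S_0S_1^{-1}\}. \tag{2.5}$$

Here $S_0=E(\tilde V\tilde V^\top)$, $S_1=E\{E(f_0|U)\tilde V\tilde V^\top\}$ and $\tilde V=g_{0,\tau}'(U)\{Z-E(Z|U)\}$.

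The corrected theorem uses

$$m(u)=\frac{E(f_0Z|U=u)}{E(f_0|U=u)},\qquad V=g_{0,\tau}'(U)\{Z-m(U)\},$$

with $H_0=E(VV^\top)$ and $H_1=E(f_0VV^\top)$. The following conditions are imposed at each level.

**Condition 1:** $D$ is compact, and the densities of $X^\top\gamma_1$ are uniformly bounded for $\gamma$ near $\gamma_{0,\tau}$. The true index maps $D$ onto an interval $\mathcal I$, on which its density $f_U$ is bounded away from zero.

**Condition 2:** $g_{0,\tau}$ is twice continuously differentiable on $R$, and $H_1$ is nonsingular.

**Condition 3:** $f(y|x)$ is bounded and Lipschitz in $y$, uniformly in $x$, and $f_0$ is bounded away from zero. The functions $m$ and $w(u)=f_U(u)E(f_0|U=u)$ are Lipschitz on $\mathcal I$.

**Condition 4:** $K$ is a symmetric density, vanishes outside $[-1,1]$, and has a Lipschitz second derivative.

**Condition 5:** The search set is of one of two kinds.

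(a) *Global search.* $\Gamma_\tau$ is a fixed compact set with $\gamma_{0,\tau}$ in its interior. There is $c>0$ such that, for all $\gamma\in\Gamma_\tau$, the index $X^\top\gamma_1$ maps $D$ onto an interval on which its density lies in $[c,1/c]$, and

$$E\,\mathrm{var}\{Q_Y(\tau|X)\mid X^\top\gamma_1\}\ge c|\gamma-\gamma_{0,\tau}|^2 .$$

Also, $f(y|x)$ is bounded away from zero for $x\in D$ and $y$ in any bounded set.

(b) *Local search.* $\Gamma_\tau$ is a closed ball about a $\sqrt n$-consistent estimator. Its nonrandom radius satisfies $\sqrt n\lambda_n\to\infty$ and $\lambda_n=o(h)$.

**Remark 2.1.** These conditions do not follow from JY's. Condition 5(a) needs no preliminary index estimator, but its density bound is restrictive for continuous covariates. Under Condition 5(b), a lower density bound is needed only at the true index, and the preliminary estimator is the one required in Step 0 of JY's algorithm. No trimming is used in either case.

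**Theorem 2.1.** *Let the levels be fixed, let Conditions 1–5 hold, and use the initial estimator (2.2). Suppose that*

$$nh^6\to0,\qquad nh^4/\log^2n\to\infty,\qquad h_1\log n=o(h). \tag{2.6}$$

*Then $\Pr(\hat\gamma=\bar\gamma)\to1$, so the two distribution functions differ by $o(1)$ uniformly. Moreover, at each level,*

$$\sqrt n(\hat\gamma_\tau-\gamma_{0,\tau})=H_1^{-1}\frac1{\sqrt n}\sum_{i=1}^n\left[\tau-I\{Y_i<Q_Y(\tau|X_i)\}\right]V_i+o_p(1),$$

*which converges in distribution to $N\{0,\tau(1-\tau)H_1^{-1}H_0H_1^{-1}\}$.*

If $f_0(X)$ is a function of $U$, then $H_0=S_0$ and $H_1=S_1$, and we recover (2.5). Equivalence alone needs no restriction on $h$.

**Theorem 2.2.** *Let the levels be fixed, let $D$ and the sets $\Gamma_\tau$ be fixed and compact, and let $f(y|x)$ be bounded. At each level, suppose that $g_{0,\tau}$ is Lipschitz and that $\gamma_{0,\tau}$ is the only minimizer on $\Gamma_\tau$ of*

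$$E\left[\rho_\tau\{Y-g_{0,\tau}(X^\top\gamma_1)\}-\rho_\tau(Y)\right].$$

*Let $\tilde g_\tau$ converge in probability to $g_{0,\tau}$, uniformly on $\{x^\top\gamma_1:x\in D,\gamma\in\Gamma_\tau\}$. If $h_1\to0$, then $\Pr(\hat\gamma=\bar\gamma)\to1$ for any $h$ and any kernel density.*

### 2.4. The Bandwidths

The range (2.6) is smaller than (2.4). It contains $h=n^{-\alpha}$ and $h_1=n^{-\beta}$ whenever $1/6<\alpha<1/4$ and $\beta>\alpha$. In particular, it contains JY's recommended rates, $\alpha=1/5$ and $\beta=2/5$. At these rates, (2.2) is $\sqrt{nh}$-consistent at interior points; see Remark A.1.

## 3. Counterexamples

The last display of JY's Condition 3 has a sign misprint. As printed, its integrand equals $4t^2\rho_\tau'(y)^2$ for $|y|>|t|$, so no model satisfies it. We read $\rho_\tau(y+t)$ for $\rho_\tau(y-t)$. The integrand is then at most $t^2I(|y|\le|t|)$, and the requirement holds for every bounded dominating function.

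Both examples have linear links and conditionally normal responses, with variances bounded away from zero and infinity. We take $K$ as in Condition 4 and write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 3.1. Example 1: The Initial Estimator

Let $X_1,\eta\sim N(0,1)$ and $Z\sim\text{Bernoulli}(1/2)$ be independent, and let $Y=X_1+\eta$. Then $\gamma_{0,\tau}=0$ and $g_{0,\tau}(u)=u+\Phi^{-1}(\tau)$. Every index has a smooth positive density on $R$, and $S_1=\phi\{\Phi^{-1}(\tau)\}/4>0$. JY's regularity conditions hold. Take any fixed levels and

$$h=n^{-1/5},\qquad h_1=n^{-2},\qquad \tilde g_\tau=g_{0,\tau}+c_n,\qquad c_n=(nh)^{-1/2}.$$

Then (2.4) holds and $\tilde g_\tau$ is uniformly $\sqrt{nh}$-consistent. Its error $c_n=h^2$ has the size of an ordinary smoothing bias.

Let $\varepsilon_i=\eta_i-\Phi^{-1}(\tau)$, $n_1=\sum_iZ_i$ and $M(t)=\sum_{Z_i=1}\rho_\tau(\varepsilon_i-t)$. By (2.1), $nL_\tau(\gamma)$ is within $2/n$ of $M(\gamma+c_n)$ plus a term free of $\gamma$. Hence the minimizer over $R$ satisfies

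$$M(\bar\gamma_\tau+c_n)\le\min M+4/n.$$

The convex function $M$ has slope $\#\{i:Z_i=1,\varepsilon_i<t\}-n_1\tau$. This has modulus at least one outside an interval whose endpoints are order statistics with ranks within two of $n_1\tau$. These endpoints are $O_p(n^{-1/2})$, and therefore so is $\bar\gamma_\tau+c_n$.

The fitted curves thus converge uniformly to distinct parallel lines, and (2.3) is inactive with probability tending to one. Consequently,

$$\sqrt n(\hat\gamma_\tau-\gamma_{0,\tau})=-n^{1/10}+O_p(1),$$

which contradicts (2.5).

### 3.2. Example 2: The Covariance

Let $(X_1,Z-2)$ be the first two coordinates of a uniform point on the unit sphere in $R^3$. Let $Y=X_1+Z\eta$, with $\eta\sim N(0,1)$ independent of $X$. Model (1.1) holds at every level, with $g_{0,\tau}(u)=u$ and $\gamma_{0,\tau}=\Phi^{-1}(\tau)$. Take the single level $\tau=1/2$, the initial estimator (2.2), $h=n^{-1/5}$ and $h_1=n^{-2/5}$.

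By Archimedes' theorem, $X_1+\gamma Z$ is uniform on an interval of length $2(1+\gamma^2)^{1/2}$. Rotational symmetry gives

$$E\,\mathrm{var}(X_1|X_1+\gamma Z)=\frac{\gamma^2}{3(1+\gamma^2)}.$$

Given $U=X_1=u$, we have $Z=2+(1-u^2)^{1/2}\cos\vartheta$ with $\vartheta$ a uniform angle. Averages over $\vartheta$ are even in $(1-u^2)^{1/2}$, so the conditional distribution function of $Y$ is smooth in $u$. Also,

$$E(Z|u)=2,\qquad \mathrm{var}(Z|u)=(1-u^2)/2,\qquad E(Z^{-1}|u)=(3+u^2)^{-1/2}.$$

Since $f_0=\phi(0)/Z$, we obtain $m=(3+U^2)^{1/2}$, which is less than $2$ almost surely. It follows that

$$H_0=\tfrac13+E(2-m)^2>\tfrac13=S_0,$$

$$0<H_1=\phi(0)E(2-m)<\phi(0)E\left\{(2-m)\frac{2+m}{2m}\right\}=S_1 .$$

JY's conditions hold, with the density requirements understood on the support, as in their Condition 7. Our Conditions 1–4 and 5(a) hold with $\Gamma_\tau=[-1,1]$. By Theorem 2.1, the limiting variance is $H_0/(4H_1^2)$, which strictly exceeds the value $S_0/(4S_1^2)$ in (2.5).

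Minimizing over all of $R$ does not help. A minimizer satisfying (2.5) would lie in $[-1,1]$ with probability tending to one, and the proof of Theorem 2.1 applies to every minimizer on that set.

## 4. Conclusion

The published limit theorem needs a restriction on the initial estimator and, in general, a density-weighted covariance. With these changes, Conditions 1–5 and the bandwidths (2.6), both conclusions have an elementary proof. We do not claim that (2.6) is sharp. Levels that merge as $n$ grows, and normality under the local linear initial estimator of JY's numerical work, are not covered.

## Appendix: Proofs

Fix a level and drop it from the notation. Write $g=g_{0,\tau}$ and

$$\delta=\gamma-\gamma_0,\qquad U_\delta=U+\delta^\top Z,\qquad \varepsilon=Y-g(U),\qquad \psi(t)=\tau-I(t<0).$$

Then $E\{\psi(\varepsilon)|X\}=0$. Let $P_n$ and $P$ denote sample and population averages over $(X,Y)$. Estimated coefficients are held fixed under $P$. Put

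$$\ell=\log n,\qquad r=h^2+\{\ell/(nh)\}^{1/2}.$$

By (2.6),

$$r^2/h=o(n^{-1/2}),\qquad r/h=o(n^{-1/8}). \tag{A.1}$$

The symbols $O$ and $o$ denote nonrandom bounds, uniform in all arguments, that hold on an event whose probability tends to one.

Derivatives of $\rho$ and $\Omega$ at their kinks may be given any fixed values. The chain rule then holds almost everywhere along each segment, because a Lipschitz function of one variable has derivative zero almost everywhere on each level set.

### A.1. A Uniform Bound

**Lemma A.1.** *Let $\mathcal F_n$ be a nonrandom class of functions bounded by a constant $C$. Suppose it is covered by $n^{O(1)}$ brackets $[\varphi_-,\varphi_+]$ with $P(\varphi_+-\varphi_-)\le1/n$. Then, uniformly on $\mathcal F_n$,*

$$(P_n-P)\varphi=O\{(P\varphi^2\,\ell/n)^{1/2}+\ell/n\}.$$

*Proof.* Truncate the brackets at $\pm C$. Bernstein's inequality gives

$$\Pr\{|(P_n-P)\varphi_\pm|>(2tP\varphi_\pm^2/n)^{1/2}+2Ct/n\}\le2e^{-t}.$$

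Take $t$ to be a large multiple of $\ell$ and sum over the brackets. Passing to a function $\varphi$ inside a bracket costs at most $1/n$, and $P\varphi_\pm^2\le P\varphi^2+2C/n$. ∎

Every class used below has a bounded parameter of fixed dimension. Its members are sums of products of a fixed number of factors, each of size $n^{O(1)}$. A factor is either $n^{O(1)}$-Lipschitz in the parameter, or is a bounded monotone function of $U_\delta-v$ or of $Y-\chi(X)$, with $\chi$ Lipschitz in the parameter. Since $U_\delta$ and $Y|X$ have bounded densities, a parameter grid of mesh $n^{-C'}$, with $C'$ large, supplies the brackets.

### A.2. The Fitted Link

Write $\theta=(v,\delta)$, $K_\theta=K_h(U_\delta-v)$, $\hat\pi=P_nK_\theta$ and

$$A(y,\theta)=P_nK_\theta\left[\Lambda\{(y-Y)/h\}-\tau\right],\qquad B(y,\theta)=P_nK_\theta\left[\Omega\{(y-Y)/h_1\}-\tau\right].$$

Thus $A(\tilde g,\theta)=0$ and $\hat g=\tilde g-2h_1B(\tilde g,\theta)/\hat\pi$. The kernel window has probability $O(h)$, and each derivative costs a factor $1/h$. For bounded $y$ and $k=0,1,2$, Lemma A.1 therefore shows that

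$$\partial_{y,\theta}^kA,\quad \partial_\theta^kB,\quad \partial_\theta^k\hat\pi\quad\text{are within }O(rh^{-k})\text{ of their means.} \tag{A.2}$$

Fix a sequence $a_n=o(h)$. Until Section A.4, we restrict $\theta$ to the convex set

$$\Theta_n=\{\theta:\ |\delta|\le a_n,\ \mathrm{dist}(v,\mathcal I)\le a_n\sup\nolimits_D|z|\}.$$

Define the deterministic functions

$$\kappa(\theta)=P(K_\theta f_0),\qquad G(\theta)=P\{K_\theta f_0\,g(U)\}/\kappa(\theta).$$

The function $\kappa$ is bounded away from zero on $\mathcal I\times\{0\}$. It changes by $O(a_n/h)$ between a point of $\Theta_n$ and the nearest point of that set. Also, $g(U)$ varies by $O(h)$ within a window. Subtracting a constant from $g$ before differentiating, we get, for $k=1,2$,

$$\kappa\asymp1,\qquad\partial^k\kappa=O(h^{-k}),\qquad G-g(v)=O(h),\qquad \partial^kG=O(h^{1-k}). \tag{A.3}$$

By the same argument and (A.2), the first two bounds also hold for $\hat\pi$.

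Let $g_h(u)=G(u,0)$ and $V_h=g_h'(U)\{Z-m(U)\}$. Direct differentiation, with $w=0$ outside $\mathcal I$, gives

$$\begin{pmatrix}g_h'(u)\\ \partial_\delta G(u,0)\end{pmatrix}=\frac1{h\kappa}\int \begin{pmatrix}-1\\ m(u+ht)\end{pmatrix}K'(t)\,w(u+ht)\{g(u+ht)-g_h(u)\}\,dt. \tag{A.4}$$

Since $m$ is Lipschitz, $\partial_\delta G(u,0)=-m(u)g_h'(u)+O(h)$ on all of $\mathcal I$. Together with (A.3), this yields

$$\dot G_\delta:=\frac{d}{d\delta}G(U_\delta,\delta)=V_h+O(h+|\delta|/h). \tag{A.5}$$

Suppose $u$ is farther than $h$ from the ends of $\mathcal I$. Symmetry of $K$ and the Lipschitz property of $w$ give $g_h-g=O(h^2)$. Then (A.4) and $\int tK'(t)dt=-1$ give $g_h'-g'=O(h)$. The remaining values of $U$ have probability $O(h)$, so

$$P|(g_h-g)(U)|=O(h^2),\qquad P|V_h-V|^2=O(h). \tag{A.6}$$

Finally, by the definition of $m$,

$$P\{f_0\,\chi(U)V_h\}=0\quad\text{for every bounded }\chi. \tag{A.7}$$

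**Lemma A.2.** *On $\Theta_n$, the function $e=\hat g-G$ is Lipschitz, $e=O(r)$, and $\partial e=b+o(n^{-1/2})$. Here $b=O(r/h)$, and $b$ has Lipschitz constant $O(r/h^2)$.*

*Proof.* Work in the tube $|y-g(v)|\le Ch$, with $C$ large. If $K_\theta\ne0$, then $y-g(U)=O(h)$. By Condition 3, the difference

$$E[\Lambda\{(y-Y)/h\}|X]-\tau-f_0(X)\{y-g(U)\}$$

then has $k$th derivative $O(h^{2-k})$ in $y$, for $k=0,1,2$. Hence (A.2) and (A.3) give

$$A/\kappa=y-G(\theta)-R(y,\theta),\qquad\partial^kR=O(rh^{-k}). \tag{A.8}$$

Since $r=o(h)$, the nondecreasing function $A(\cdot,\theta)$ changes sign in the tube and is strictly increasing there. Its only root satisfies $\tilde g-G=R(\tilde g,\theta)$. Differentiating this equation twice gives

$$\partial\tilde g=O(1),\qquad\partial^2\tilde g=O(1/h),\qquad\partial^k(\tilde g-G)=O(rh^{-k})\quad(k=0,1,2).$$

It remains to treat the update $T(\theta)=\Psi(\tilde g,\theta)$, where $\Psi=-2h_1B/\hat\pi$. The bracket in $B$ has conditional mean $O(h)$ on the window. So $\partial_\theta^kB=O(h^{1-k})$ and $\partial_\theta^k\Psi=O(h^{2-k})$. Moreover,

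$$\partial_y\Psi=-N/\hat\pi,\qquad N=P_n\{K_\theta I(|y-Y|<h_1)\}.$$

The mean $\bar N$ of $N$ is $O(h_1)$ and has Lipschitz constant $O(1)$ in $(y,\theta)$. Lemma A.1 and (2.6) give

$$N-\bar N=O\left[\{h_1\ell/(nh)\}^{1/2}+\ell/(nh)\right]=o(n^{-1/2}),\qquad\partial_\theta N=O(1).$$

In particular, $\partial_\theta(N/\hat\pi)=O(1)$, so $\partial_\theta\Psi$ has Lipschitz constant $O(1)$ in $y$ as well as in $\theta$. Thus $T=O(h^2)$ and

$$\partial T=\{\partial_\theta\Psi-(\bar N/\hat\pi)\,\partial\tilde g\}+o(n^{-1/2}).$$

The term in braces is $O(h)$ and has Lipschitz constant $O(1)$. Since $h^2\le r$, the lemma follows. ∎

**Remark A.1.** At an interior point $u$, the average $A(g(u),u,0)$ has mean $O(h^2)$ and variance $O\{1/(nh)\}$. By (A.8), $\tilde g(u|\gamma_0)-g(u)=O_p\{h^2+(nh)^{-1/2}\}$.

### A.3. The Score

Let $Q_\delta=\hat g(U_\delta|\gamma_0+\delta)$, and let $\dot Q_\delta$ be its total derivative in $\delta$. Call a term *negligible* if it is $o(n^{-1/2}+|\delta|)$. By (A.1), $(r+|\delta|)^2/h$ is negligible for $|\delta|\le a_n$.

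**Lemma A.3.** *Uniformly for $|\delta|\le a_n$,*

$$P_n\{\psi(Y-Q_\delta)\dot Q_\delta\}=\xi_n-H_1\delta+o(n^{-1/2}+|\delta|),\qquad\xi_n=P_n\{\psi(\varepsilon)V_h\}.$$

*Proof.* Let $\mathbf Z$ be the $(p-1)\times p$ matrix $(Z,\mathrm{Id})$. By Lemma A.2 and (A.5),

$$\dot Q_\delta=\dot G_\delta+\mathbf Z\,b(U_\delta,\delta)+o(n^{-1/2})=V_h+O\{(r+|\delta|)/h\}. \tag{A.9}$$

Put $d=Q_\delta-g(U)$ and $\Delta(t)=I(\varepsilon<t)-I(\varepsilon<0)$. Then $\psi(Y-Q_\delta)=\psi(\varepsilon)-\Delta(d)$, and we treat the two terms in turn.

*Step 1: $P_n\{\psi(\varepsilon)\dot Q_\delta\}-\xi_n$ is negligible.* By Lemma A.1 and (A.5),

$$P_n\{\psi(\varepsilon)(\dot G_\delta-V_h)\}=O\{(h+|\delta|/h)(\ell/n)^{1/2}+\ell/n\},$$

which is negligible. For the term in $b$, cut the range of $v$ into $O(1/h)$ intervals $J$ of length at most $h$. If $J$ has left end $v_J$ and contains $U_\delta$, then

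$$b(U_\delta,\delta)=b(v_J,\delta)+\int_J\partial_vb(t,\delta)I(t\le U_\delta)\,dt.$$

It follows that

$$\left|P_n\{\psi(\varepsilon)\mathbf Z\,b(U_\delta,\delta)I(U_\delta\in J)\}\right|\le O(r/h)\sup_{J'}\left|P_n\{\psi(\varepsilon)\mathbf ZI(U_\delta\in J')\}\right|,$$

where $J'$ runs over the subintervals of $J$. The functions on the right have mean zero and do not involve $b$. By Lemma A.1, the supremum is $O\{(h\ell/n)^{1/2}\}=O(hr)$. The sum over $J$ is $O(r^2/h)$, which is negligible.

*Step 2: $P_n\{\Delta(d)\dot Q_\delta\}-H_1\delta$ is negligible.* Cut $\mathcal I$ into equal cells of length $s\asymp(rh)^{1/2}$. Let $e^*$ be the piecewise linear interpolant of $e(\cdot,0)$. By Lemma A.2, its error is $O(s^2r/h^2)+o(n^{-1/2})=o(n^{-1/2})$. Set

$$d^*=(g_h-g+e^*)(U)+\delta^\top V_h.$$

Integrating (A.9) from $0$ to $\delta$ gives $|d-d^*|\le\zeta$ for a nonrandom negligible $\zeta$. Therefore

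$$|\Delta(d)\dot Q_\delta-\Delta(d^*)V_h|\le C\,I(|\varepsilon-d^*|\le\zeta)+C\,\frac{r+|\delta|}{h}\,|\Delta(d^*)|. \tag{A.10}$$

Let $\varphi$ be $I(|\varepsilon-d^*|\le\zeta)$, $|\Delta(d^*)|$, or a coordinate of $\Delta(d^*)V_h$. By (A.6), $P|d^*|=O(r+|\delta|)$, and hence $P\varphi^2=O(r+|\delta|)$.

On each cell, $d^*$ depends on the sample only through the bounded intercept and slope of $e^*$. So Lemma A.1 applies on all cells at once. Summing by the Cauchy–Schwarz inequality gives

$$(P_n-P)\varphi=O\left[\{(r+|\delta|)\nu\}^{1/2}+\nu\right],\qquad\nu=\ell/(ns).$$

This is negligible, because (A.1) gives $\nu=O(r^2/h)=o(n^{-1/2})$ and $nr\nu\asymp\ell(r/h)^{1/2}\to0$.

We may thus replace $P_n$ by $P$ for these three functions. The right side of (A.10) has mean $O\{\zeta+(r+|\delta|)^2/h\}$, which is negligible. By Condition 3 and (A.7),

$$P\{\Delta(d^*)V_h\}=P(f_0d^*V_h)+O(Pd^{*2})=P(f_0V_hV_h^\top)\delta+O(Pd^{*2}).$$

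Since $d^*=O(h)$, the remainder is $O\{h(r+|\delta|)\}$ and is negligible. By (A.6), the matrix tends to $H_1$. ∎

### A.4. Localization

**Lemma A.4.** *There is $a_n=o(h)$ such that, with probability tending to one, every minimizer of $L$ on $\Gamma$ satisfies $|\delta|\le a_n$.*

*Proof.* Under Condition 5(b), take $a_n=2\lambda_n$.

Under Condition 5(a), put $\sigma=h+|\delta|$ and let $v$ lie in the range of $U_\delta$. The bounds (A.2) hold throughout $\Gamma$. For a large constant $C$, they give $A(-C,\theta)<0<A(C,\theta)$. They also show that $\hat\pi$ and $\partial_yA$ are bounded away from zero for $|y|\le C$.

If $y-g(v)=O(\sigma)$, then $y-g(U)=O(\sigma)$ on the window. Hence $A$, $B$ and $h\,\partial_vA$ are $O(\sigma)$. Applying this first at $y=g(v)$ and then at $y=\tilde g$, we obtain

$$\tilde g-g(v)=O(\sigma),\qquad\partial_v\tilde g=O(\sigma/h),\qquad\hat g-\tilde g=O(h_1\sigma).$$

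So $\hat g(\cdot|\gamma)$ is within $o(h\sigma)$ of a step function $\chi_\delta$ on $O(\ell/h^2)$ equal cells.

On each cell, $[\rho\{Y-\chi_\delta(U_\delta)\}-\rho(\varepsilon)]/\sigma$ is bounded and involves one estimated constant. Apply Lemma A.1 and sum over the cells as in Step 2. The total error is $O\{\ell/(\sqrt n\,h)\}=o(h)$. Thus

$$L(\gamma)-P_n\rho(\varepsilon)=P\left[\rho\{Y-\chi_\delta(U_\delta)\}-\rho(\varepsilon)\right]+o(h\sigma).$$

For bounded $t$,

$$E\{\rho(\varepsilon-t)-\rho(\varepsilon)|X\}=\int_0^t\{\Pr(\varepsilon\le y|X)-\tau\}\,dy\asymp t^2 .$$

The population term is therefore comparable to $P\{\chi_\delta(U_\delta)-g(U)\}^2$, which is at least $c|\delta|^2$ by Condition 5(a). At $\delta=0$ it is $o(h^2)$, by (A.3), (A.6) and Lemma A.2 with $a_n=0$.

Comparing a minimizer with $\delta=0$ gives $|\delta|^2=o\{h(h+|\delta|)\}$. Hence $|\delta|=o(h)$. ∎

### A.5. Proofs of the Theorems

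*Proof of Theorem 2.1.* Take $a_n$ from Lemma A.4, enlarged if necessary so that $\sqrt n\,a_n\to\infty$. Integrating Lemma A.3 along the segment from $0$ to $\delta$ gives

$$L(\gamma_0+\delta)-L(\gamma_0)=-\delta^\top\xi_n+\tfrac12\delta^\top H_1\delta+o(n^{-1}+|\delta|^2).$$

By (A.6) and Chebyshev's inequality, $\xi_n=P_n\{\psi(\varepsilon)V\}+o_p(n^{-1/2})$. So $\delta^*=H_1^{-1}\xi_n$ is $O_p(n^{-1/2})$. With probability tending to one, $|\delta^*|\le a_n$ and $\gamma_0+\delta^*\in\Gamma$. Comparing any minimizer $\bar\delta$ with $\delta^*$ yields

$$\tfrac12(\bar\delta-\delta^*)^\top H_1(\bar\delta-\delta^*)\le o(n^{-1}+|\delta^*|^2+|\bar\delta-\delta^*|^2).$$

Therefore $\bar\delta=\delta^*+o_p(n^{-1/2})$. This is the stated expansion for $\bar\gamma_\tau$. The central limit theorem gives its limit, since $E\{\psi(\varepsilon)^2|X\}=\tau(1-\tau)$.

By (A.3) and Lemma A.2, each unconstrained fitted curve is within $O(h)$ of the true curve on all of $D$. The true curves satisfy

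$$Q_Y(\tau_t|x)-Q_Y(\tau_{t-1}|x)\ge(\tau_t-\tau_{t-1})/\sup f>0. \tag{A.11}$$

With probability tending to one, every unconstrained minimizer thus satisfies (2.3). The two problems then have the same minimizers, and $\hat\gamma=\bar\gamma$. ∎

*Proof of Theorem 2.2.* By (2.1), $\hat g(x^\top\gamma_1|\gamma)=g(x^\top\gamma_1)+o_p(1)$ uniformly on $D\times\Gamma$. The functions $\rho\{Y-g(X^\top\gamma_1)\}-\rho(Y)$ are bounded and uniformly Lipschitz in $\gamma$. By Lemma A.1, $L(\gamma)-P_n\rho(Y)$ converges uniformly in probability to their mean.

This mean is continuous and has the unique minimizer $\gamma_0$ on the compact set $\Gamma$. So all minimizers of $L$ converge to $\gamma_0$, and their fitted curves converge uniformly on $D$. By (A.11), the constraints are again inactive with probability tending to one. ∎
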